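# Exact Collapsed Sampling for the Linear Model of Coregionalization on a Bounded Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of the linear model of coregionalization (LMC), for $p$ components at $n$ locations, can be evaluated in $O(pn^3)$ operations. Observational noise destroys this structure. One must then either work with an $np\times np$ covariance matrix or sample the latent fields and risk slow mixing. We show that both can be avoided. We consider complete observations at arbitrary locations in the unit square, with Matérn correlations of common known smoothness and ranges in a fixed interval, and we count operations in exact arithmetic. After a one-time cubic preprocessing, any collapsed Barker update can be simulated exactly at expected cost $O(p^2n^2)$, or $O(pn^2)$ when $n\ge p^4$, up to a logarithmic factor. For fixed $p$ and the usual priors of the regular or sparse LMC, we construct a collapsed chain whose convergence time, averaged over data from the model, is bounded independently of the number and position of the locations. In contrast, the centered, whitened and interweaving samplers need at least a constant times $n$ iterations when the ranges are updated by Gibbs or Gaussian random-walk steps. For fixed $p$ and fixed accuracy, a posterior draw therefore costs $O(n^2\log n)$ after preprocessing, against at least order $n^4$ for those samplers as usually implemented.

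## 1 Introduction

The LMC builds $p$ dependent spatial processes from $p$ independent ones through a coregionalization matrix $A$. Alie, Stephens and Schmidt (2024) show that its likelihood can be computed from $p$ matrices of size $n\times n$, and they use this to fit a sparse version in which $A$ has structural zeros. They also point out the main obstacle. Once noise is added, the collapsed (marginal) likelihood loses this structure, and direct evaluation costs $O(p^3n^3)$. They therefore sample the latent fields, at $O(pn^3)$ per iteration, and use interweaving (Yu and Meng, 2011) to reduce the autocorrelation.

Exact shortcuts for the collapsed likelihood are available for restricted models. The separable model with noise can be diagonalized (Rakitsch et al., 2013; see Fortune et al., 2026, for recent refinements). The latent processes also decouple when $A^\top D^{-1}A$ is diagonal, where $D$ is the noise covariance (Bruinsma et al., 2020; Truffinet et al., 2023). For general Gaussian models, Ellam et al. (2017) and Kielstra and Lindsey (2024) remove the determinant by adding an auxiliary vector to the state, which changes the chain.

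Less is known about the number of iterations. Agapiou et al. (2014) describe how centered and non-centered samplers degenerate in linear inverse problems. Belloni and Chernozhukov (2009) bound the cost of Markov chain Monte Carlo (MCMC) when the posterior is asymptotically normal. That assumption fails on a bounded domain, where range parameters cannot be estimated consistently (Zhang, 2004; Li, 2022). We are not aware of a convergence guarantee for the hierarchical model with unknown range and noise that is uniform over sets of locations, even for $p=1$.

In this work, we turn the inconsistency into a computational tool. Because the ranges are hard to estimate, every LMC stays close to a separable model, however many locations are observed. The separable model supplies almost all of the determinant, and the remainder can be handled exactly with a few random vectors. This gives an exact implementation of any collapsed Barker update (Theorem 1). The same comparison gives a chain that converges in a bounded number of iterations for fixed $p$ (Theorem 2). It also shows that the latent samplers of Alie et al. (2024), with Gibbs or Gaussian random-walk range updates, cannot do so (Theorem 3).

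Several ingredients are borrowed. Our acceptance step is the two-coin algorithm of Gonçalves et al. (2017), and a related race appears in Lee and Łatuszyński (2014). The coins come from the bridged exchange algorithm of Murray et al. (2006), which builds on Neal (2001). Refining an approximation until a comparison is decided is the series method (Devroye, 1986), used for Gaussian quadratic forms by Li et al. (2016). Wenger et al. (2022) use preconditioners to reduce the variance of log-determinant estimates. Our contribution is to control all these quantities uniformly over parameters and locations, and to derive the convergence results.

Section 2 compares the LMC with its separable counterpart. Section 3 presents the samplers and the three theorems. Proofs are in the appendices.

## 2 Linear Model of Coregionalization

### 2.1 Hierarchical Model

A *design* is a set of $n\ge\max(p,2)$ distinct points in $[0,1]^2$. We make no assumption on their spacing. Fix $\nu>0$ and $0<\varphi_-<\varphi_+$. Let $R(\varphi)$ be the Matérn correlation matrix of the design, corresponding to the spectral density
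$$
\frac{\nu}{\pi}\,\frac{\varphi^{2\nu}}{(\varphi^2+|\omega|^2)^{\nu+1}},\qquad \omega\in\mathbb R^2 .
$$
Alie et al. (2024) use $\nu=1/2$ and $[\varphi_-,\varphi_+]=[3,30]$.

We observe the $p\times n$ matrix $Y=AW+\epsilon$. The rows of $W$ are independent, with $w_j\sim\mathcal N(0,R(\varphi_j))$ and $\varphi_j\in[\varphi_-,\varphi_+]$. The columns of $\epsilon$ are independent $\mathcal N(0,D)$ vectors, with $D=\operatorname{diag}(\tau_1,\dots,\tau_p)$ and $\tau_j>0$. Then $y=\operatorname{vec}(Y)$ is centered Gaussian with covariance
$$
\Sigma=\sum_{j=1}^p R(\varphi_j)\otimes a_ja_j^\top+I_n\otimes D,
$$
where $a_j$ is the $j$th column of $A$.

**Definition 1 (Prior).** A mask $M$ is a set of positions in a $p\times p$ matrix. It is *admissible* if it supports an invertible matrix. We draw $M$ from a fixed distribution on admissible masks. The entries of $A$ in $M$ are independent standard normal, and the others are zero. Independently, the $\varphi_j$ are i.i.d. uniform on $[\varphi_-,\varphi_+]$ and the $\tau_j$ are i.i.d. inverse gamma.

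The regular LMC corresponds to the full mask, and the sparse LMC to a random one. We write $\theta=(M,A,\varphi,\tau)$, $p_\theta$ for the density of $y$, and $\Pi_y$ for the posterior.

We count exact real operations. Elementary functions, correlation function evaluations, and uniform or normal draws have unit cost. Eigenvalue and singular value decompositions have their usual cubic cost. Unless stated otherwise, constants $C$ and those in $O(\cdot)$ depend only on $\nu,\varphi_-,\varphi_+$.

### 2.2 Separable Specification

Put
$$
K_\varphi=\varphi^{-2\nu}R(\varphi),\qquad K=K_{\varphi_-},\qquad B=A\operatorname{diag}(\varphi_1^\nu,\dots,\varphi_p^\nu),\qquad \Gamma=BB^\top .
$$
Then $\Sigma=\sum_jK_{\varphi_j}\otimes b_jb_j^\top+I_n\otimes D$. We associate with $\theta$ the separable covariance
$$
P=K\otimes\Gamma+I_n\otimes D .
$$
The matrix $K$ does not depend on $\theta$, so its decomposition $K=U\operatorname{diag}(\lambda_1,\dots,\lambda_n)U^\top$ is computed only once. If $L_k$ is the Cholesky factor of the $p\times p$ matrix $\lambda_k\Gamma+D$, then $P=LL^\top$ with
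$$
L=(U\otimes I_p)\operatorname{diag}(L_1,\dots,L_n). \tag{1}
$$

### 2.3 Non-Separable LMC

Let $\gamma=(\varphi_-/\varphi_+)^{2\nu+2}$. The next result shows that very little of $\Sigma$ remains once $P$ is factored out.

**Proposition 1 (Separable Factorization).** *For every design and every $\theta$, there are two factorizations $\Sigma=LHL^\top$ with $\gamma I\preceq H\preceq I$ and the following properties.*

1. *With $L$ given by (1), $\|I-H\|_F^2\le Cp$. The preprocessing costs $O(n^3)$. For each $\theta$, a setup costing $O(pn^2+p^3n)$ yields $|\det L|$. Each product of a vector with $H$ or $L^{-1}$ then costs $O(pn^2)$.*
2. *With a second choice of $L$, $\|I-H\|_F^2\le C$. The corresponding costs are $O(\sqrt p\,n^3)$, $O(pn^2+p^5n)$ and $O(pn^2+p^3n)$.*

The proof is in Appendix A. The bounds on $H$ do not involve $n$, the signal-to-noise ratio or the condition number of $A$. The first part is a quantitative, multivariate form of the equivalence of measures in Zhang (2004).

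## 3 Collapsed Samplers

### 3.1 Exact Updates

Consider any proposal $\theta\to\theta'$, including a reversible jump between masks. Its Hastings ratio is $r=r_0\,p_{\theta'}(y)/p_\theta(y)$, where $r_0>0$ collects the prior, proposal and Jacobian terms. Barker's (1965) rule accepts with probability $r/(1+r)$. This is at least $\frac12\min(1,r)$, so the spectral gap is at least half that of the Metropolis–Hastings chain with the same proposal.

Apply Proposition 1 at $\theta$ and $\theta'$, and put $x=L^{-1}y$ and $x'=L'^{-1}y$. Then
$$
r=e^{c}\Big(\frac{\det H}{\det H'}\Big)^{1/2},\qquad
c=\log\Big(r_0\frac{|\det L|}{|\det L'|}\Big)+\frac{x^\top H^{-1}x-x'^\top H'^{-1}x'}{2}. \tag{2}
$$
The following algorithm never computes the remaining determinants.

**Algorithm 1 (Collapsed Barker Update).** Let $\Delta=H'-H$. For rounds $t=0,1,2,\dots$:

1. Set $m=\lceil 1.1^t\rceil$ and $H_k=H+(k/m)\Delta$. Toss a fair coin.
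2. For $k=1,\dots,m$, draw $z_k\sim\mathcal N(0,I_{np})$. Define $\xi_k=H_{k-1}^{-1/2}z_k$ on heads and $\xi_k=H_k^{-1/2}z_k$ on tails.
3. Define $\ell=c-\frac1{2m}\sum_k\xi_k^\top\Delta\xi_k$, and draw $u$ uniformly on $(0,1)$.
4. On heads, accept and stop if $\log u<\ell$. On tails, reject and stop if $\log u<-\ell$.

Only the comparison in step 4 is needed. We approximate $\ell$ by a power series with a known error bound, and add terms until the comparison is certain.

**Theorem 1 (Exact Collapsed Update).** *For every design, data vector and pair $\theta,\theta'$, Algorithm 1 stops almost surely and accepts with probability exactly $r/(1+r)$. Let $\mathcal L=\log(np+\|y\|^2/\tau_{\min})$, where $\tau_{\min}$ is the smallest noise variance in $\theta$ and $\theta'$. Given $r_0$, the expected cost is*

- *$O(p^2n^2\mathcal L)$ after $O(n^3)$ preprocessing, and*
- *$O(pn^2\mathcal L)$ after $O(\sqrt p\,n^3)$ preprocessing, provided that $n\ge p^4$.*

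The proof is in Appendix B. The theorem does not require the model to be well specified or the proposal to be local. When $p\mathcal L=o(n)$, an exact collapsed update costs less than the $O(pn^3)$ evaluation of the likelihood without noise. The second bound is within a logarithmic factor of the cost of filling in the $p$ correlation matrices.

### 3.2 Convergence

We now choose the proposal. Write $\psi=(\Gamma,D)$, regarded as a point in the linear space of pairs of a symmetric and a diagonal matrix. Let $\|\psi\|^2=\|\Gamma\|_F^2+\|D\|_F^2$ and
$$
\|\psi\|_n^2=\|\psi\|^2+\sum_{k=1}^n\frac{\|\lambda_k\Gamma+D\|_F^2}{(1+\lambda_k)^2}.
$$
Define
$$
\alpha=1+\sum_k\frac{\lambda_k^2}{(1+\lambda_k)^2},\qquad
\beta=\sum_k\frac{\lambda_k}{(1+\lambda_k)^2},\qquad
\delta=1+\sum_k\frac1{(1+\lambda_k)^2},
$$
and $\alpha'=\alpha-\beta^2/\delta$. The Cauchy–Schwarz inequality gives $1\le\alpha'\le\alpha$. Completing the square gives
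$$
\|\psi\|_n^2=2\alpha\sum_{i<l}\Gamma_{il}^2+\alpha'\sum_i\Gamma_{ii}^2+\delta\sum_i\Big(\tau_i+\frac\beta\delta\Gamma_{ii}\Big)^2. \tag{3}
$$
Let $y_k$ be the $k$th column of $YU$. We center the proposal at the least squares estimate
$$
\hat\psi=\arg\min_\psi\Big\{\|\psi\|^2+\sum_k\frac{\|y_ky_k^\top-\lambda_k\Gamma-D\|_F^2}{(1+\lambda_k)^2}\Big\}.
$$

For each mask $M$, regard the entries of $\Gamma$ as polynomials in the free entries of $B$. We fix a system of coordinates in three stages.

- Choose a maximal algebraically independent list $o$ of off-diagonal entries of $\Gamma$.
- Add a list $d$ of diagonal entries, so that $(o,d)$ is maximal among all entries of $\Gamma$.
- Add a list $z$ of entries of $B$, so that $(o,d,z)$ is a transcendence basis.

This defines a polynomial map $\Xi_M(B)=(o,d,z)$ from $\mathbb R^M$ to $\mathbb R^{|M|}$. Its Jacobian determinant is not identically zero. We call $B$ *regular* where it is nonzero.

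**Algorithm 2 (Collapsed Independence Sampler).** At each iteration:

1. Draw $M$ and $\varphi$ from the prior.
2. Independently draw each $\Gamma_{il}$ in $o$ from $\mathcal N(\hat\Gamma_{il},1/(2\alpha))$, each $\Gamma_{ii}$ in $d$ from $\mathcal N(\hat\Gamma_{ii},1/\alpha')$, and $z$ from a standard normal distribution.
3. Choose $B$ uniformly among the regular real solutions of $\Xi_M(B)=(o,d,z)$, and set $\Gamma=BB^\top$.
4. Independently draw each $\tau_i$ from $\mathcal N\big(\hat\tau_i-\beta(\Gamma_{ii}-\hat\Gamma_{ii})/\delta,\ 1/\delta\big)$.
5. Accept or reject the proposal with Algorithm 1.

A proposal is *invalid* if step 3 has no solution or some $\tau_i\le0$. Invalid proposals are rejected, and a chain started at one accepts the first valid proposal. The polynomial system in step 3 has a size that depends only on $p$, and we charge a constant depending on $p$ for solving it.

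**Theorem 2 (Convergence for Every Design).** *Fix $p$, a prior as in Definition 1, and $\varepsilon>0$. There is a number $T$ such that the following holds for every $n$ and every design. Let $y$ be drawn from the model with this prior. Let $\theta_0$ be drawn from the proposal of Algorithm 2, or from $\Pi_y$. Then, for all $t\ge T$,*
$$
\mathbb E\,\big\|\operatorname{Law}(\theta_t\mid\theta_0,y)-\Pi_y\big\|_{\mathrm{TV}}\le\varepsilon .
$$
*Starting from the proposal, the first $T$ iterations have expected total cost $O(n^2\log n)$ after $O(n^3)$ preprocessing. Both $T$ and the constant in the cost may depend on $p$, $\varepsilon$ and the prior.*

The proof is in Appendix C. Convergence is for the whole parameter, including the mask and the ranges that cannot be estimated consistently. In particular, it covers the posterior probabilities of independence reported by the sparse LMC.

### 3.3 Comparison with Interweaving

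The centered, whitened, interweaving and sparse algorithms of Alie et al. (2024) differ in how they update $A$. All of them update the ranges with $W$ held fixed.

**Definition 2 (Latent Sampler).** A latent sampler is a chain on $(\theta,W)$ in which each iteration is a sequence of steps preserving the posterior. At most $p$ of these steps change $\varphi$. Each of those holds $W$ fixed and is a reversible, positive semidefinite operator on $L^2$.

Exact conditional draws are positive semidefinite. So are Metropolis steps with Gaussian random-walk proposals, at any step size (Baxendale, 2005, Lemma 3.1). The steps that leave $\varphi$ unchanged are unrestricted. They may redraw $W$ exactly and interweave any number of updates of $A$.

**Theorem 3 (Latent Samplers Are Slow).** *Fix $p$ and a prior as in Definition 1. There is $c_0>0$ such that the following holds for every design and every latent sampler. Let $y$ be drawn from the model, and $(\theta_0,W_0)$ from the posterior. Then, for all $t\le c_0n$,*
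$$
\mathbb E\,\big\|\operatorname{Law}(\theta_t\mid\theta_0,W_0,y)-\Pi_y\big\|_{\mathrm{TV}}\ge\tfrac14 .
$$

The proof is in Appendix D. It uses only the quantity $\sum_j\varphi_j$, so the slow convergence is not caused by label or sign switching. With a Cholesky factorization at each range update, these samplers need at least order $n^4$ operations to forget their starting point.

## 4 Discussion

On a bounded domain, the non-separable LMC differs from a separable model by a factor whose size does not grow with $n$. This has three consequences. The collapsed chain can be run exactly at quadratic cost in $n$. A proposal built from the separable model converges in a bounded number of iterations. Finally, the ranges remain uncertain given the data although they are nearly determined given the latent fields, which slows every sampler in Definition 2.

The results have limits. Theorem 1 gives the dependence on $p$ of one iteration, but we have no polynomial bound in $p$ on the number $T$ in Theorem 2. For moderate or large $p$, one would probably combine Algorithm 1 with local proposals, whose mixing remains to be studied. Theorems 2 and 3 are averages over data from the model. Theorem 3 does not cover joint moves of $A$ and $\varphi$ that hold $AW$ fixed. Our constants are not optimized and grow with $1/\gamma$, and we have not studied floating-point error or carried out numerical experiments. Missing observations and unequal smoothness parameters are natural next cases.

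## Appendix A Proof of Proposition 1

Define $E_\varphi=I-K^{-1/2}K_\varphi K^{-1/2}$, so that $E_{\varphi_-}=0$.

**Lemma 1.** *For every design, $0\preceq E_\varphi\preceq(1-\gamma)I$. If $\varphi_-\le\tilde\varphi\le\varphi\le\varphi_+$, then $E_\varphi-E_{\tilde\varphi}$ is positive semidefinite, and its $k$th largest eigenvalue is at most $C(\varphi-\tilde\varphi)/k$.*

*Proof.* Put $s=\nu+1$. The spectral density of $K_\varphi$ is $(\nu/\pi)(\varphi^2+|\omega|^2)^{-s}$. It decreases in $\varphi$, and its ratio to the density at $\varphi_-$ lies in $[\gamma,1]$. This gives the matrix inequalities.

For $v\in\mathbb R^n$, let $\mu$ be the signed measure with mass $v_i$ at the $i$th location. Write $\|\cdot\|_{(t)}$ for the norm of the Sobolev space $H^t(\mathbb R^2)$. The spectral density and the mean value theorem give
$$
v^\top Kv\ge C^{-1}\|\mu\|_{(-s)}^2,\qquad
v^\top(K_{\tilde\varphi}-K_\varphi)v\le C(\varphi-\tilde\varphi)\|\mu\|_{(-s-1)}^2 .
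$$
Thus every eigenvalue of $E_\varphi-E_{\tilde\varphi}$ is at most $C(\varphi-\tilde\varphi)$.

Now let $J\ge1$. Suppose that $\mu$ annihilates the trigonometric polynomials of period 4 and degree at most $J$ in each variable. This imposes $(2J+1)^2$ linear conditions on $v$. Fix a smooth function $\chi$ supported in $(-1,2)^2$ and equal to 1 on the unit square.

Take $g$ with $\|g\|_{(s+1)}\le1$. The periodic extension of $\chi g$ has $H^{s+1}$ norm at most $C$ on the torus. Remove its Fourier modes of degree at most $J$, and call the remainder $\rho$. The $H^s$ norm of $\rho$ on the torus is at most $C/J$, so $\|\chi\rho\|_{(s)}\le C/J$. Hence
$$
|\mu(g)|=|\mu(\chi\rho)|\le CJ^{-1}\|\mu\|_{(-s)} .
$$
By duality, $\|\mu\|_{(-s-1)}\le CJ^{-1}\|\mu\|_{(-s)}$. The Courant–Fischer theorem then bounds eigenvalue number $(2J+1)^2+1$ by $C(\varphi-\tilde\varphi)/J^2$, which proves the claim. ∎

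**First factorization.** Lemma 1 gives $\gamma P\preceq\Sigma\preceq P$, so $\gamma I\preceq H\preceq I$. Let $V=L^{-1}(K^{1/2}\otimes B)$. Since $K\otimes\Gamma\preceq P$, the matrix $V$ is a contraction. With $e_j$ the coordinate vectors of $\mathbb R^p$,
$$
I-H=V\Big(\sum_jE_{\varphi_j}\otimes e_je_j^\top\Big)V^\top. \tag{4}
$$
Therefore $\|I-H\|_F^2\le\sum_j\|E_{\varphi_j}\|_F^2\le Cp$.

Filling in the matrices $R(\varphi_j)$ costs $O(pn^2)$. Computing the $L_k$, and hence $|\det L|$, costs $O(p^3n)$. Products with $\Sigma$, $L^{-1}$ and $L^{-\top}$ cost $O(pn^2+p^2n)=O(pn^2)$.

**Second factorization.** Divide $[\varphi_-,\varphi_+]$ into $\lceil\sqrt p\rceil$ equal intervals. At each grid point $\tilde\varphi$, precompute the eigendecomposition of $E_{\tilde\varphi}$, and express the eigenvectors in the basis $U$. This costs $O(\sqrt p\,n^3)$ in total.

Given $\theta$, round each $\varphi_j$ down to a grid point $\tilde\varphi_j$. Let $F_j$ be the truncation of $E_{\tilde\varphi_j}$ to its $p$ largest eigenvalues. By Lemma 1, $0\preceq F_j\preceq E_{\varphi_j}$ and
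$$
\|E_{\varphi_j}-F_j\|_F^2\le C(\varphi_j-\tilde\varphi_j)^2+C\sum_{k>p}k^{-2}\le C/p .
$$
Define
$$
G=I-V\Big(\sum_jF_j\otimes e_je_j^\top\Big)V^\top .
$$
By (4), $\gamma I\preceq H\preceq G\preceq I$ and $\|G-H\|_F^2\le C$. Set $\tilde L=LG^{1/2}$ and $\tilde H=G^{-1/2}HG^{-1/2}$. Then $\Sigma=\tilde L\tilde H\tilde L^\top$ and $\gamma I\preceq\tilde H\preceq I$. Moreover,
$$
\|I-\tilde H\|_F\le\gamma^{-1}\|G-H\|_F\le C .
$$

We have $G=I-ZZ^\top$ for an $np\times p^2$ matrix $Z$. It can be formed in $O(p^3n)$ operations, because $V(U\otimes I_p)$ is block diagonal with blocks $\sqrt{\lambda_k}L_k^{-1}B$. A thin singular value decomposition of $Z$ costs $O(p^5n)$. It gives $\det G$, and it allows products with $G^{-1/2}$ in $O(p^3n)$ operations. ∎

## Appendix B Proof of Theorem 1

We use the following identity here and in the next two appendices. For centered Gaussian laws with covariance matrices $X$ and $X'$, the sum of the two Kullback–Leibler (KL) divergences is
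$$
\mathcal J(X,X')=\tfrac12\operatorname{tr}\{(X^{-1}-X'^{-1})(X'-X)\}\le\frac{\|X-X'\|_F^2}{2b^2}\qquad\text{if }X,X'\succeq bI. \tag{5}
$$
The value of $\mathcal J$ is unchanged by inverting both matrices or by applying a common congruence.

**Acceptance probability.** Fix a round. Let $\mu_+$ and $\mu_-$ be the densities of $(\xi_1,\dots,\xi_m)$ on heads and on tails. The determinants telescope, so
$$
\frac{\mu_-}{\mu_+}=\Big(\frac{\det H'}{\det H}\Big)^{1/2}\exp\Big(-\frac1{2m}\sum_k\xi_k^\top\Delta\xi_k\Big).
$$
By (2), $e^\ell=r\mu_-/\mu_+$. The probabilities of stopping on heads and on tails are therefore
$$
q_+=\int\min(\mu_+,r\mu_-),\qquad q_-=\int\min(\mu_-,\mu_+/r)=q_+/r .
$$
Given that the algorithm stops in this round, it accepts with probability $q_+/(q_++q_-)=r/(1+r)$. This holds in every round.

**Number of rounds.** One of $q_+,q_-$ is at least $\int\min(\mu_+,\mu_-)$. By (5) and a second telescoping sum, the symmetrized KL divergence between $\mu_+$ and $\mu_-$ is
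$$
\sum_{k=1}^m\mathcal J(H_{k-1},H_k)=\frac{\mathcal J(H,H')}{m}\le\frac{\|\Delta\|_F^2}{2\gamma^2m}.
$$
Once $m\ge\|\Delta\|_F^2/(2\gamma^2)$, Pinsker's inequality gives $\int\min(\mu_+,\mu_-)\ge1/2$. Each subsequent round then stops with probability at least $1/4$. Thus the algorithm stops almost surely. Since $1.1\times3/4<1$, the expected sum of $m$ over the rounds performed is $O(1+\|\Delta\|_F^2)$.

**Cost of a comparison.** If $\gamma I\preceq X\preceq I$, then
$$
X^{-1/2}=\sum_{i\ge0}4^{-i}\binom{2i}{i}(I-X)^i .
$$
The coefficients lie in $[0,1]$. The sum of the first $J$ terms has norm at most $\gamma^{-1/2}$ and error at most $(1-\gamma)^J/\gamma$.

Use this truncation for each $\xi_k$, and for the two terms $\|H^{-1/2}x\|^2$ and $\|H'^{-1/2}x'\|^2$ in $c$. Since $\|\Delta\|\le1$, the resulting approximation $\ell_J$ satisfies
$$
|\ell_J-\ell|\le\varepsilon_J:=\gamma^{-3/2}(1-\gamma)^J\Big(\|x\|^2+\|x'\|^2+\frac1m\sum_k\|z_k\|^2\Big).
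$$
Increase $J$ until $|\log u\mp\ell_J|>\varepsilon_J$, with the sign given by the coin. The comparison is then decided correctly.

The density of $\log u$ is at most 1. Given the coin and the $z_k$, the probability that $J$ terms do not suffice is therefore at most $4\varepsilon_J$. Summing over $J$ and applying Jensen's inequality, the expected number of terms is
$$
O\big(\log(np+\|x\|^2+\|x'\|^2)\big).
$$
Both factorizations satisfy $LL^\top\succeq\Sigma\succeq\tau_{\min}I$, so this is $O(\mathcal L)$. Each term needs $O(m)$ products with $H$ and $H'$.

Every round uses fresh randomness. The expected total number of products is thus $O\{(1+\|\Delta\|_F^2)\mathcal L\}$. The two parts of Proposition 1 give $\|\Delta\|_F^2\le Cp$ and $\|\Delta\|_F^2\le C$, respectively. Adding the setup costs gives the two stated bounds. ∎

## Appendix C Proof of Theorem 2

Use the coordinates $(M,B,\varphi,\tau)$. Let $g$ be the proposal density on valid states, and let $h$ be the posterior density divided by $g$. Put $h=0$ on invalid proposals. The chain accepts $\theta'$ from $\theta$ with probability $h(\theta')/\{h(\theta)+h(\theta')\}$, with $0/0=0$.

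**Lemma 2.** *Fix $y$ and $S\ge1$, and let $\eta=\Pi_y(h>S)$. For either initial distribution, the average over $\theta_0$ of the total variation distance after $t$ iterations is at most $6\eta+e^{-t/(4S)}$.*

*Proof.* We may assume $\eta\le1/2$. Run a second chain from an independent posterior draw, using the same proposals and the same uniform variables $u$ for acceptance. Each chain starts with $h>S$ with probability at most $\eta$.

Call an iteration *good* if $h(\theta')\le S$ and $u<h(\theta')/(2S)$. This has probability $(1-\eta)/(2S)\ge1/(4S)$. Call it *bad* if $h(\theta')>S$. This has probability at most $\eta/S$.

If both current states have $h\le S$, a good iteration makes the chains coalesce. A bad iteration precedes the first good one with probability at most $4\eta$. No good iteration occurs by time $t$ with probability at most $e^{-t/(4S)}$. ∎

Under the joint law of $(\theta,y)$, we have $\mathbb E\,\Pi_y(h>S)=\Pr\{h(\theta)>S\}$. It remains to make this small by a choice of $S$ that does not depend on the design.

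For each mask, choose a compact set of pairs $(B,\tau)$ with $B$ invertible and regular and with $\tau>0$. We can do so in such a way that $\theta$ lies in these sets with prior probability at least $1-\varepsilon/24$. Fix such a $\theta$. Below, $C_*$ and $c_*>0$ may depend on these sets, on $p$ and on the prior. They do not depend on the design or otherwise on $\theta$.

Let $P_0=(K+I_n)\otimes I_p$, and define the linear map
$$
\mathcal A\psi=P_0^{-1/2}(K\otimes\Gamma+I_n\otimes D)P_0^{-1/2}.
$$
Then $\|\psi\|_n^2=\|\psi\|^2+\|\mathcal A\psi\|_F^2$. Put $X_\theta=P_0^{-1/2}\Sigma P_0^{-1/2}$. Since the eigenvalues of $\Gamma$ and $D$ are bounded above and below, Proposition 1 gives
$$
c_*I\preceq X_\theta\preceq C_*I,\qquad \|X_\theta-\mathcal A\psi\|_F\le C_*. \tag{6}
$$

**Lemma 3.** $\mathbb E_\theta\|\hat\psi-\psi\|_n^2\le C_*$.

*Proof.* Let $\tilde y=P_0^{-1/2}y$ and $\zeta=\tilde y\tilde y^\top-\mathcal A\psi$. The normal equations for $\hat\psi$ give
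$$
\hat\psi-\psi=(I+\mathcal A^*\mathcal A)^{-1}(\mathcal A^*\zeta-\psi).
$$
Hence $\|\hat\psi-\psi\|_n\le\|\zeta_0\|_F+\|\psi\|$, where $\zeta_0$ is the projection of $\zeta$ on the range of $\mathcal A$. This range has dimension at most $p(p+3)/2$.

By (6), $\|\mathbb E_\theta\zeta\|_F\le C_*$. For a symmetric matrix $Z$ with $\|Z\|_F=1$, we have
$$
\operatorname{Var}_\theta(\tilde y^\top Z\tilde y)=2\operatorname{tr}\{(ZX_\theta)^2\}\le C_* .
$$
Summing over an orthonormal basis of the range proves the lemma. ∎

Let $m_1$ and $m_2$ be the lengths of the lists $o$ and $d$ for the mask of $\theta$. Put
$$
v=\alpha^{-m_1/2}\,\alpha'^{-m_2/2}\,\delta^{-p/2}.
$$
By Bézout's theorem, step 3 of Algorithm 2 has at most $2^{|M|}$ regular solutions. The Gaussian exponents for $o$, $d$ and $\tau$ are among the terms of (3), evaluated at $\psi-\hat\psi$. A change of variables therefore gives
$$
g(\theta)\ge c_*v^{-1}\exp\big(-\tfrac12\|\psi-\hat\psi\|_n^2\big). \tag{7}
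$$

**Lemma 4.** *There is a set $\mathcal B$ of parameters with prior probability at least $c_*v$, such that $\mathrm{KL}(p_\theta\,\|\,p_{\theta'})\le C_*$ for every $\theta'\in\mathcal B$.*

*Proof.* The map $\Xi_M$ provides coordinates $(o,d,z)$ near $B$. By compactness, the size of the chart and the bounds on its derivatives are uniform.

By maximality of $o$ and the Jacobian criterion for algebraic independence, the differential of each off-diagonal entry of $\Gamma$ lies in the span of the differentials of $o$. In a coordinate box, these entries are thus smooth functions of $o$ alone. Likewise, the diagonal entries are smooth functions of $(o,d)$ alone.

For a small $\varrho>0$, let $\mathcal B$ consist of the parameters with the same mask, with $B'$ in this chart, with arbitrary $\varphi'$, and satisfying
$$
|o'-o|\le\frac{\varrho}{\sqrt\alpha},\qquad |d'-d|\le\frac{\varrho}{\sqrt{\alpha'}},\qquad |z'-z|\le\varrho,
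$$
$$
\Big|\tau_i'-\tau_i+\frac\beta\delta(\Gamma'_{ii}-\Gamma_{ii})\Big|\le\frac{\varrho}{\sqrt\delta}\quad\text{for all }i .
$$
Recall that $\alpha\ge\alpha'\ge1$. The off-diagonal entries of $\Gamma$ change by at most $C_*\varrho/\sqrt\alpha$, and the diagonal entries by at most $C_*\varrho/\sqrt{\alpha'}$. By (3),
$$
\|\psi'-\psi\|\le\|\psi'-\psi\|_n\le C_*\varrho .
$$
We can therefore fix $\varrho$, independently of the design, so that $\mathcal B$ stays in a slightly larger compact set of the same kind. On that set, (6) holds and the prior density is bounded below. The prior probability of $\mathcal B$ is then at least $c_*v$.

Finally, (6) gives $\|X_{\theta'}-X_\theta\|_F\le\|\mathcal A(\psi'-\psi)\|_F+C_*\le C_*$. The bound on the divergence follows from (5). ∎

We now use the standard lower bound on the marginal likelihood (Ghosal et al., 2000). Let $p_{\mathcal B}$ be the mixture of the $p_{\theta'}$ under the prior conditioned on $\mathcal B$. The marginal density of $y$ is at least $c_*v\,p_{\mathcal B}(y)$, and the prior density at $\theta$ is at most $C_*$. Combining these with (7), the factor $v$ cancels:
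$$
h(\theta)\le C_*\,\frac{p_\theta(y)}{p_{\mathcal B}(y)}\,\exp\big(\tfrac12\|\psi-\hat\psi\|_n^2\big).
$$

By convexity, $\mathrm{KL}(p_\theta\,\|\,p_{\mathcal B})\le C_*$. The negative part of $\log(p_\theta/p_{\mathcal B})$ has expectation at most 1. With Lemma 3, this gives $\mathbb E_\theta\log^+h(\theta)\le C_*$. Markov's inequality now yields
$$
\Pr\{h(\theta)>S\}\le\frac{\varepsilon}{24}+\frac{C_*}{\log S}.
$$
Choose $S$ so that the right side is at most $\varepsilon/12$. Lemma 2 proves the convergence statement with $T=\lceil4S\log(2/\varepsilon)\rceil$.

**Cost.** For fixed $p$, computing $\hat\psi$ costs $O(n^2)$. Drawing a proposal and evaluating its density then cost $O(1)$. By Theorem 1, it suffices to show that $\mathbb E\mathcal L=O(\log n)$ in each of the $T$ iterations.

The prior has finite logarithmic moments, so $\mathbb E\log(1+\|y\|^2)=O(\log n)$. Each proposed $\tau_i$ has a conditional density bounded by $\sqrt\delta\le\sqrt{n+1}$. Hence $\mathbb E[\log^+(1/\tau_i);\,\tau_i>0]=O(\log n)$. Every state visited is one of the first $T+1$ proposals, which completes the proof. ∎

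## Appendix D Proof of Theorem 3

Let $f=\sum_j\varphi_j$. We work in $L^2$ of the joint law of $(y,\theta,W)$, which every step of the sampler preserves.

**The ranges are nearly determined by $W$.** Given $\varphi_j$, the vector $K^{-1/2}w_j$ has covariance $\varphi_j^{2\nu}(I-E_{\varphi_j})$. By Lemma 1, $\operatorname{tr}E_{\varphi_j}\le\sqrt n\,\|E_{\varphi_j}\|_F\le C\sqrt n$. Thus $w_j^\top K^{-1}w_j/n$ estimates $\varphi_j^{2\nu}$ with mean squared error at most $C/n$.

Clipping this estimate to $[\varphi_-^{2\nu},\varphi_+^{2\nu}]$ and taking a root gives the same rate for $\varphi_j$. The pairs $(\varphi_j,w_j)$ are independent, so
$$
\|f-\mathbb E[f\mid W]\|^2\le Cp/n .
$$
A range update $Q$ fixes functions of $W$ and satisfies $0\preceq I-Q\preceq I$. Consequently,
$$
\langle f,(I-Q)f\rangle\le Cp/n. \tag{8}
$$

**The chain moves slowly.** List the steps of the first $t$ iterations in reverse order as $Q_1,\dots,Q_m$. Put $g_0=f$ and $g_s=Q_sg_{s-1}$. Then
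$$
\mathcal D:=\tfrac12\mathbb E\{f(\theta_t)-f(\theta_0)\}^2=\langle f,f-g_m\rangle=\sum_{s=1}^m\langle f,(I-Q_s)g_{s-1}\rangle .
$$
A step that leaves $\varphi$ unchanged contributes zero to this sum. For a range update, positivity gives $I-Q_s\preceq I-Q_s^2$. By the Cauchy–Schwarz inequality and (8), its contribution is at most
$$
(Cp/n)^{1/2}\big(\|g_{s-1}\|^2-\|g_s\|^2\big)^{1/2}.
$$

There are at most $tp$ range updates. Every step is a contraction, and $\|f\|^2-\|g_m\|^2\le2\mathcal D$. A second application of Cauchy–Schwarz gives $\mathcal D^2\le(Ctp^2/n)\,2\mathcal D$. Therefore
$$
\mathbb E\{f(\theta_t)-f(\theta_0)\}^2\le Ctp^2/n. \tag{9}
$$

**The posterior stays spread out.** Let $\mathbb P$ be the joint law of $(\theta,y)$. Let $\mathbb Q$ have the same prior, but with $y\sim\mathcal N(0,P)$ given $\theta$. Proposition 1 and (5) give $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le Cp$.

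Under $\mathbb Q$, the data are independent of $\varphi$ given $(M,B,\tau)$. For any estimator $\hat f$ based on $y$, possibly randomized,
$$
\mathbb Q(|f-\hat f|\le\varrho)\le\kappa(\varrho):=\mathbb E\sup_{b\in\mathbb R}\Pr(|f-b|\le\varrho\mid M,B,\tau).
$$
The function $\kappa$ depends only on the prior. It tends to zero as $\varrho\to0$, because $\varphi$ has a conditional density given $(M,B,\tau)$. The data processing inequality for KL divergence gives
$$
\mathbb P(|f-\hat f|\le\varrho)\le\frac{Cp+\log2}{\log\{1/\kappa(\varrho)\}}.
$$
Fix $\varrho>0$, independently of the design, so that the right side is at most $1/2$.

Let $\theta'$ be a draw from $\Pi_y$, independent of the chain given $y$. Applying the last bound with $\hat f=f(\theta_0)$ shows that
$$
\Pr\{|f(\theta')-f(\theta_0)|>\varrho\}\ge\tfrac12 .
$$
On the other hand, (9) gives
$$
\Pr\{|f(\theta_t)-f(\theta_0)|>\varrho\}\le\tfrac14\qquad\text{for }t\le\frac{\varrho^2n}{4Cp^2}.
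$$
The difference between these two probabilities is a lower bound on the expected total variation distance. ∎
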